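# The Cost of Kendall Maps and Colocalized Regions in Dual-Color Fluorescence Microscopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pixel-wise colocalization analysis evaluates a weighted Kendall's tau in a window around every pixel and reports the region where the resulting $z$-score exceeds a critical value. For windows of about $N$ pixels, the published algorithm takes order $N\log N$ operations per pixel. We ask whether the region can be found more cheaply than the scores that define it, for square or cubic windows and piecewise polynomial kernels. Suppose that the weights are non-adaptive, the intensity thresholds are fixed, and the pixels are independent, each containing a fixed fraction of a common noise law. Bounded images with Gaussian noise qualify. Then a randomized algorithm returns the exact region, with high probability, in polylogarithmic expected time per pixel. In the same model, computing the exact scores of a planar image with the box or tent kernel is at least as hard as Boolean matrix multiplication. For a single step with arbitrary adaptive weights, the polylogarithmic bound holds on every image with well-filled windows, provided the critical value is drawn at random. The results are asymptotic in the window size.

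## I. Introduction

Colocalization analysis locates the parts of a cell where two fluorescently labeled molecules are associated. The pixel-wise workflow of Wang et al. [1] has three stages: 1) each pixel is given a window of weighted neighbors; 2) a weighted Kendall's tau is computed in every window and standardized, producing what we call the *Kendall map*; 3) the pixels whose scores exceed a critical value are reported as the *colocalized region*. In local colocalization analysis (LCA), the weights depend on distance and on an intensity mask. In spatially adaptive colocalization analysis (SACA), the first two stages are iterated, and each map guides the next set of weights.

The second stage dominates the cost. The algorithm of [1] runs a weighted form of Knight's merge sort [2] in each window separately. For $n$ pixels and windows of about $N$ pixels, this takes order $nN\log N$ operations, although adjacent windows share nearly all their data. In square windows, a local Pearson coefficient costs $O(1)$ per pixel [3] and a local median costs $O(\log^2N)$ [4]. One would like to know whether Kendall's tau is equally cheap.

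Moreover, the final product is only one bit per pixel. It is not obvious that this helps. The numerator of tau fluctuates on the scale $N^{3/2}$, so among $N$ pixels one may well lie within $\sqrt N$ of its cutoff. A single observation can move the numerator by order $N$. An exact region therefore requires some scores to be resolved far more finely than the effect of one observation.

Nevertheless, the region can be cheap when the map is not known to be. We prove the following for $\ell_\infty$ windows and piecewise polynomial kernels, which include the defaults of [1]. Costs are per pixel, up to logarithmic factors, and randomized algorithms succeed with high probability.

- **Scores.** Every LCA map and every SACA step can be computed exactly at cost $\sqrt N$. At constant cost, the scores can be estimated to within $O(N^{-1/2})$ wherever the window has total weight of order $N$ (Theorem 1).
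- **Regions.** The exact LCA region has constant expected cost if the intensity thresholds are fixed and the pixels are independent with a common noise component. The same holds for one SACA step on any image whose nonempty windows have total weight of order $N$, if the critical value is randomized over a fixed interval (Theorem 2).
- **Hardness.** In that noise model, exact planar LCA scores with the box or tent kernel are at least as hard as Boolean matrix multiplication (Theorem 3). An exact SACA step, with default kernels and arbitrary inputs of logarithmic precision, is equivalent to counting the triangles through each edge of a graph (Theorem 4).

### A. Related Work

The closest work is that of Duraj, Kleiner, Polak and Vassilevska Williams [5]. They show that counting inversions in a batch of intervals of an array is equivalent to per-edge triangle counting, and they embed matrix products in such queries. Our decomposition into inner products and our exact algorithm extend their argument, using range trees [6] and the familiar expansion of polynomial kernels into range sums (see, e.g., [7]). Their lower bounds choose the intervals freely. Ours must use sliding windows with prescribed weights and, in Theorem 3(a), must survive noise.

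Approximate counting is known to be easier. Ben-Eliezer, Mitrović and Srivastava [8] count concordant pairs in query rectangles to constant relative error in polylogarithmic time. Subsampling pairs [9], with a constant number per pixel, leaves an error of order $N^{-1/2}$ in tau, which is of order one in the score. We obtain an error of order $1/N$ in tau. The estimator behind this adapts the $\varepsilon^{-2/3}$ bound of Gopalan et al. [10] for estimating a collision probability.

Raising the precision only for undecided cases is an established idea in computational geometry [11] and smoothed analysis [12]. Here it requires a small-ball bound for weighted Kendall's tau on heterogeneous data, at scale $\sqrt N$. Asymptotic normality for such data [13] does not reach that scale, so we prove the bound directly. To our knowledge, it has not been shown before that a sliding Kendall statistic can be thresholded exactly in near-linear time.

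Section II defines the problem and shows how windows share work. Section III gives the algorithms, Section IV states their guarantees and the lower bounds, and Section V concludes. All proofs are in the supplemental material.

## II. Local Kendall Maps

### A. Local Statistics

Let $\mathbb I\subset\mathbb Z^d$ be a box of $n$ pixels with intensities $(X_i,Y_i)$. The radius $r\ge2$ is at most the shortest side of $\mathbb I$, and $N=r^d$. Write $\|\cdot\|$ for the $\ell_\infty$ norm. The weights are

$$
w_i(k)=K_l\!\left(\frac{\|i-k\|}{r}\right)\mathbf 1\{X_i>t_X,\ Y_i>t_Y\}\;K_s\!\left(\frac{|g_i-g_k|}{h_k}\right).\tag{1}
$$

The *guide* $g$ and the bandwidths $h_k\in(0,\infty]$ are inputs. LCA is the case $g\equiv0$. In a SACA step, $g$ is the previous map of tau values, and $h_k$ is determined by the previous effective sample size.

Both kernels take values in $[0,1]$, are polynomial on each of finitely many bounded intervals, and vanish elsewhere. We assume that $K_s(0)=1$, that $K_l=0$ on $(1,\infty)$, and that $K_l\ge\kappa$ on $[0,\kappa]$ for some $\kappa\in(0,1]$. The *box* kernel is $K_l=\mathbf 1_{[0,1]}$. The *default* kernels are the *tent* $K_l(x)=(1-x)_+$ and $K_s(x)=(1-x/2)_+^2$.

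Put $s_{ij}=\operatorname{sign}(X_i-X_j)\operatorname{sign}(Y_i-Y_j)$ and

$$
S_k=\sum_{i,j}w_i(k)w_j(k)s_{ij},\qquad W_k=\sum_iw_i(k),\qquad V_k=\sum_iw_i(k)^2 .
$$

The local coefficient is $S_k/(W_k^2-V_k)$, and the score of [1] is

$$
Z_k=\frac{S_k}{\sigma_k},\qquad \sigma_k=\frac{2\sqrt{V_k}\,(W_k^2-V_k)}{3W_k}.
$$

If fewer than two weights are positive, we set $Z_k=\sigma_k=0$. For $z>0$, the colocalized region is

$$
\mathcal R(z)=\{k:Z_k>z\}=\{k:S_k>z\sigma_k\}.
$$

A window has at most $3^dN$ pixels, so $W_k^2/(3^dN)\le V_k\le W_k$. Consequently

$$
W_k\ge\rho N\ge2\quad\Longrightarrow\quad \sigma_k\ge 3^{-1-d/2}\rho^2N^{3/2}.\tag{2}
$$

Arithmetic operations, square roots, comparisons and uniform random draws have unit cost. The dimension and the kernels are fixed. The notation $\tilde O$ hides a power of $\log N$ and, for randomized algorithms, a factor $\log n$.

### B. Sharing Work between Windows

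Cut the image into $O(n/N)$ tiles with sides at most $\lceil r\rceil$. The statistics of one tile can all be assembled from a common stock of sparse vectors.

**Proposition 1.** *For each tile, one can construct in time $\tilde O(N)$ vectors $u_a,v_a$, numbers $m_a\ge1$ and, for every pixel $k$ of the tile, a set $\mathcal A_k$ of $\tilde O(1)$ indices with coefficients $\lambda_{ka}=O(1)$, such that*

$$
S_k=\sum_{a,b\in\mathcal A_k}\lambda_{ka}\lambda_{kb}\langle u_a,v_b\rangle .\tag{3}
$$

*Both $u_a$ and $v_a$ have at most $m_a$ nonzero entries and $\ell_1$ norm at most $m_a$, and $M:=\sum_am_a=\tilde O(N)$. All $W_k$ and $V_k$ of the tile are obtained within the same time.*

Thus only $S_k$ is difficult. A large inner product is expensive, but there cannot be many distinct ones. For any set $\mathcal P$ of $p$ distinct pairs and $0<\theta\le1$, Hölder's inequality gives

$$
\sum_{(a,b)\in\mathcal P}(m_am_b)^\theta\le p^{1-\theta}M^{2\theta}.\tag{4}
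$$

## III. Computational Considerations

### A. Fast Algorithm for the Map

To evaluate $S_k$ on a set $\mathcal Q$ of pixels, we list the pairs that occur in (3), remove duplicates, and treat each pair once. For an exact inner product, we scan the shorter vector and look up its coordinates in the other.

For an estimate, fix integers $T,\ell\ge1$. Let $H$ hold the $T$ coordinates where $|v_b|$ is largest, or its whole support if that is smaller. Draw $x_1,\dots,x_{\ell T}$ independently with probabilities $|u_a(x)|/\|u_a\|_1$, and return

$$
\sum_{x\in H}u_a(x)v_b(x)+\frac{\|u_a\|_1}{\ell T}\sum_{j=1}^{\ell T}\operatorname{sign}(u_a(x_j))\,v_b(x_j)\,\mathbf 1\{x_j\notin H\}.\tag{5}
$$

If $u_a=0$, return zero. Once each vector has been sorted and its cumulative sums stored, (5) costs $\tilde O(\ell T)$. Its error decays as $T^{-3/2}$.

### B. Fast Algorithm for the Region

We refine only the pixels that remain undecided.

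> **Algorithm 1: Exact Colocalized Region**
>
> *Input:* the image, $g$, $h$, a critical value $z$, and a set $\mathcal Q$ of pixels (by default $\mathbb I$).
>
> 1. Compute all $\sigma_k$ and set $E=N$.
> 2. While $E\ge\sqrt N$:
>    - compute estimates $\hat S_k$, $k\in\mathcal Q$, with error at most $E$;
>    - if $|\hat S_k-z\sigma_k|>E$, classify $k$ by the sign of $\hat S_k-z\sigma_k$ and remove it from $\mathcal Q$;
>    - halve $E$.
> 3. Compute $S_k$ exactly for the remaining pixels and classify them.

## IV. Theoretical Properties

We first bound the cost of the map.

**Theorem 1.** *For any weights (1) and any $\mathcal Q\subseteq\mathbb I$, the values $S_k$, $k\in\mathcal Q$, can be computed*

*(a) exactly, in deterministic time $\tilde O\big(n+\sqrt{nN|\mathcal Q|}\big)$;*

*(b) all to within any given $E>0$, with probability at least $1-n^{-3}$, in time $\tilde O\big(n+|\mathcal Q|^{1/3}(nN/E)^{2/3}\big)$.*

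The radii of SACA grow geometrically, so by (a) an entire exact run costs $\tilde O(n\sqrt N)$, with $N$ taken at the last step. With $E=N$, part (b) takes time $\tilde O(n)$. By (2), it then gives $Z_k$ to within $O(\rho^{-2}N^{-1/2})$ wherever $W_k\ge\rho N\ge2$.

Next we show that a small amount of noise makes $S_k$ unlikely to fall near any given cutoff.

**Proposition 2.** *Fix $0<c_0<1\le C_0$. Consider at most $C_0N$ points $(X_i,Y_i)$ with deterministic weights $w_i\in[0,1]$. Suppose that at least $c_0N$ of them have $w_i\ge c_0$ and are independent draws from a product $\mu_X\otimes\mu_Y$ of atomless laws, and that the others are deterministic. Then $S=\sum_{i,j}w_iw_js_{ij}$ satisfies*

$$
\sup_{b\in\mathbb R}\mathbb P(|S-b|\le E)\le C\,E\,N^{-3/2}\qquad\text{for all }E\ge\sqrt N,
$$

*where $C$ depends only on $c_0$ and $C_0$.*

We apply this bound in the following model.

**(N)** The thresholds $t_X,t_Y$ are fixed and the pixels are independent. For some $c\in(0,1)$ and atomless laws $\mu_X$ on $(t_X,\infty)$ and $\mu_Y$ on $(t_Y,\infty)$, the law of every pixel satisfies $F_k\ge c\,\mu_X\otimes\mu_Y$ as measures.

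The laws $F_k$ may vary arbitrarily with $k$, and the two channels may be dependent. Any bounded image with independent Gaussian noise of fixed variance in each channel satisfies (N).

**Theorem 2.** *In each of the following settings, the exact region $\mathcal R(z)$ can be found with probability at least $1-n^{-2}$.*

*(a) Under (N), for LCA weights and any deterministic $z>0$, Algorithm 1 does so in expected time $\tilde O(n)$. The implied constant depends on $c$.*

*(b) Let the image, guide and bandwidths be arbitrary. Let $z$ be drawn independently of them, uniformly from an interval of length $\eta\le1$ in $(0,\infty)$. For $2/N\le\rho\le1$, let $n_\rho$ count the pixels with $0<W_k<\rho N$. The expected time is*

$$
\tilde O\big(n\rho^{-1}\eta^{-1/2}+\sqrt{nNn_\rho}\big).
$$

The exponents in Theorem 1(b) and Proposition 2 fit together with no slack. At tolerance $E$, the undecided fraction is $O(E/N^{3/2})$, so a round costs $\tilde O\big(n+n(\sqrt N/E)^{1/3}\big)$. This stays near-linear precisely down to $E=\sqrt N$, when about one pixel per tile is left. In (b), drawing $z$ from an interval just above the Bonferroni value can only shrink the reported region.

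We now turn to lower bounds. Since $\sigma_k$ is cheap, exact scores and exact values of $S_k$ are interchangeable.

**Theorem 3.** *Let $d=2$ and use LCA weights. Each algorithm below may err with probability $1/n$.*

*(a) Let $K_l$ be the box or the tent kernel. Fix $c\in(0,1)$, and let $\mu_X,\mu_Y$ be uniform on unit intervals. If all $S_k$ can be computed exactly in expected time $\tilde O(nN^\gamma)$ for every law satisfying (N), then $m\times m$ Boolean matrices can be multiplied, with high probability, in expected time $\tilde O(m^{2+2\gamma})$.*

*(b) Let $K_l$ be the box kernel and $0<\gamma\le1$. If all $S_k$ can be computed to within $N^{1-\gamma}$ in time $\tilde O(n)$ on every image, then such matrices can be multiplied, with high probability, in time $\tilde O(m^{3-\gamma})$.*

A near-linear algorithm for the exact map would thus multiply Boolean matrices in nearly quadratic time, which no known method does. The reductions are elementary, and no truly subcubic algorithm is known that avoids Strassen-like identities [14]. Among algorithms that avoid them, a polynomial improvement on the cost $\sqrt N$ in the plane, or on the tolerance $N$ for the box kernel, would break that barrier. Theorems 2(a) and 3(a) are consistent: recovering the scores by bisection would require cutoffs that depend on the noise.

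For adaptive weights, the reduction goes both ways.

**Theorem 4.** *Use the default kernels in any dimension $d\ge1$, and let $\gamma\ge0$. For deterministic algorithms, the following are equivalent.*

*(i) All $S_k$ can be computed exactly in time $\tilde O(nN^\gamma)$, for arbitrary images and bandwidths and for all guides with $O(\log N)$-bit values in $[-1,1]$.*

*(ii) The number of triangles through each edge of an $m$-edge graph can be computed in time $m^{1+\gamma}(\log m)^{O(1)}$.*

Per-edge triangle counting takes time $m^{2\omega/(\omega+1)+o(1)}$, where $\omega<2.372$ is the exponent of matrix multiplication [15], [5]. Hence (i) holds with $\gamma=0.41$. The theorem treats a step as a function of arbitrary inputs; we do not claim that the hard guides arise from earlier SACA iterations. We also draw no lower bound from the 3SUM hypothesis, which was used in [5] and has since been refuted [16].

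## V. Concluding Remarks

For non-adaptive analysis of images satisfying (N), the exact colocalized region costs polylogarithmic time per pixel. In the plane, the scores behind it encode a matrix product. The gap arises because few pixels need high precision, and those that do can share their work.

These are asymptotic results. We have run no experiments, and the logarithmic factors are large, so we claim no speed-up at the radii of about eight pixels used in [1]. Euclidean windows are not covered, and Theorem 2(a) does not cover thresholds estimated from the data. For SACA, the near-linear bounds concern one step with its guide given. We do not control how approximation errors accumulate across iterations, and our bound for an entire exact run remains $\sqrt N$ per pixel without fast matrix multiplication. Whether the final SACA region can be found in near-linear time is open.

## Supplemental Material

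### A. Proof of Proposition 1

Let $\mathcal T^+$ be the set of $O(N)$ pixels within distance $r$ of the tile. Call $i$ a signal pixel if $X_i>t_X$ and $Y_i>t_Y$.

*Weights.* Give each signal pixel of $\mathcal T^+$ the $D=d^2+1$ keys $i_e$, $i_e\pm i_{e'}$ (for coordinates $e<e'$) and $g_i$. Sort by each key, breaking ties arbitrarily. A *canonical set* is a nonempty intersection of $D$ dyadic intervals of ranks, one for each key. Each pixel lies in $O(\log^DN)$ canonical sets. Any set described by one interval for each key is a disjoint union of $O(\log^DN)$ canonical sets, which can be listed in time $\tilde O(1)$.

Fix $k$. Classify the signal pixels by

- the first coordinate $e$ with $|i_e-k_e|=\|i-k\|$;
- the signs of $i_e-k_e$ and $g_i-g_k$;
- the polynomial pieces that contain the two kernel arguments.

Pixels outside all pieces of either kernel have weight zero and are discarded. There are $O(1)$ classes, and each is described by intervals for the keys. For example, $i_e-k_e\ge|i_{e'}-k_{e'}|$ is a pair of conditions on $i_e\pm i_{e'}$. On each class, $w_i(k)$ is a fixed polynomial in $(i_e-k_e)/r$ and $(g_i-g_k)/h_k$, and both arguments are bounded.

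In each canonical set $C$, choose a pixel $i^C$ and put

$$
\xi_e(i)=\frac{i_e-i^C_e}{3r},\qquad \zeta(i)=\frac{g_i-g_{i^C}}{\max_Cg-\min_Cg},
$$

with $\zeta=0$ if $g$ is constant on $C$. These functions take values in $[-1,1]$ on $C$. Define the *atoms* $f_a=\mathbf 1_C\,\xi_e^{\,p}\zeta^{q}$, with $p$ and $q$ bounded by the degrees of the kernels.

If $C$ lies in a class of $k$, the two kernel arguments are affine in $\xi_e$ and $\zeta$. Their coefficients are bounded: the intercepts are the arguments at $i^C$, and the slopes are $3$ and $(\max_Cg-\min_Cg)/h_k=O(1)$. Expanding gives

$$
w_i(k)=\sum_{a\in\mathcal A_k}\lambda_{ka}f_a(i),\qquad |\mathcal A_k|=\tilde O(1),\quad\lambda_{ka}=O(1).
$$

Summing over $i$ gives $W_k$. The same construction with squared kernels gives $V_k$.

*Signs.* Replace each $X_i$ by its rank among the distinct values in $\mathcal T^+$, written with $L=O(\log N)$ bits. For a nonempty binary string $x$, set $\phi_i^X(x)=1$ if $x$ is a prefix of the rank of $X_i$. Set $\psi^X_j(x)=\pm1$ if $x$, with its last bit flipped, is a prefix of the rank of $X_j$; the sign is positive when $x$ ends in $1$. All other entries are zero.

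Only the prefix ending at the first bit where the two ranks differ contributes to the inner product. Hence $\langle\phi^X_i,\psi^X_j\rangle=\operatorname{sign}(X_i-X_j)$. Do the same for $Y$, and put $\phi_i=\phi_i^X\otimes\phi_i^Y$ and $\psi_j=\psi_j^X\otimes\psi_j^Y$. Each has $L^2$ nonzero entries, all $\pm1$, and $\langle\phi_i,\psi_j\rangle=s_{ij}$.

Finally, let $u_a=\sum_if_a(i)\phi_i$, $v_a=\sum_if_a(i)\psi_i$ and $m_a=L^2|C|$, where $C$ is the canonical set of the atom. Bilinearity gives (3). The canonical sets have total size $\tilde O(N)$, which bounds both $M$ and the construction time. ∎

### B. Proof of Theorem 1

A tile containing $q$ pixels of $\mathcal Q$ needs $p=\tilde O(q)$ distinct inner products.

(a) One product costs $\tilde O(\min(m_a,m_b))\le\tilde O(\sqrt{m_am_b})$. By (4), the tile costs $\tilde O(N+N\sqrt q)$. Sum over the $O(n/N)$ tiles using the Cauchy–Schwarz inequality.

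(b) The estimator (5) is unbiased. Outside $H$ we have $|v_b(x)|\le m_b/T$. The random part of (5) is therefore an average of $\ell T$ independent variables bounded in absolute value by $m_am_b/T$. By Hoeffding's inequality, the error exceeds $m_am_bT^{-3/2}$ with probability at most $2e^{-\ell/2}$.

Let $\Lambda=\tilde O(1)$ bound $\sum_a|\lambda_{ka}|$. Take

$$
T=\big\lceil(\Lambda^2m_am_b/E)^{2/3}\big\rceil ,
$$

and let $\ell$ be a sufficiently large multiple of $\log n$. With probability at least $1-n^{-3}$, every inner product has error at most $E/\Lambda^2$. By (3), every $S_k$ then has error at most $E$.

By (4) with $\theta=2/3$, the tile costs $\tilde O(N+q^{1/3}N^{4/3}E^{-2/3})$. Hölder's inequality gives $\sum q^{1/3}=O(|\mathcal Q|^{1/3}(n/N)^{2/3})$, where the sum is over tiles. The bound follows. ∎

### C. Proof of Proposition 2

Call the random points *free*. Apply the distribution functions of $\mu_X$ and $\mu_Y$ to all points. Almost surely this preserves $s_{ij}$ for every pair containing a free point, and the other pairs contribute only a constant to $S$. We may therefore assume that the free points are uniform on $[0,1]^2$ and that the others lie in this square. We may also assume that $N$ is large, since $EN^{-3/2}\ge1/N$.

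*Step 1: a sum of independent signs.* Put $R_i=|Y_i-\frac12|$ and $\epsilon_i=\operatorname{sign}(Y_i-\frac12)$. If $R_i>R_j$, then $\operatorname{sign}(Y_i-Y_j)=\epsilon_i$. Almost surely $R_i\ne R_j$ for every pair containing a free point. Thus

$$
S=S_0+\sum_{i\text{ free}}\epsilon_ia_i,\qquad a_i=2w_i\sum_{j:R_j<R_i}w_j\operatorname{sign}(X_i-X_j),
$$

where neither $S_0$ nor any $a_i$ depends on the free signs. Given all $X_j$ and $R_j$, these signs are independent and symmetric. Hence the characteristic function $\varphi$ of $S$ satisfies

$$
|\varphi(t)|\le\mathbb E\prod_{i\text{ free}}|\cos(ta_i)|.\tag{6}
$$

*Step 2: the coefficients are spread out.* Call a free point *inner* if $R_i\le\frac14$ and *outer* otherwise. Divide $[0,1]$ into $J=\lceil\sqrt N\rceil$ equal cells. Let $\Omega$ be the event that there are at least $c_0N/4$ outer points and that each cell contains the $X$-values of at least $c_0N/(4J)$ inner points. Chernoff's bound gives $\mathbb P(\Omega^c)\le(J+1)e^{-c_1\sqrt N}$ for some $c_1=c_1(c_0)>0$.

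Condition on all $R_j$ and on the inner $X$-values, and suppose that $\Omega$ holds. Reveal the outer $X$-values in increasing order of $R_i$. Given the earlier ones, $a_i=G(X_i)$, where $X_i$ is uniform and $G$ is nondecreasing with $|G|\le2C_0N$.

An interval $(x,x')$ contains at least $J(x'-x)-2$ cells, and each inner point in it adds at least $4c_0^2$ to the increment of $G$. Therefore

$$
G(x')-G(x)\ge c_0^3N\,(x'-x-2/J).
$$

It follows that, conditionally, for every interval $I$,

$$
\mathbb P(a_i\in I)\le\frac{|I|}{c_0^3N}+\frac2{\sqrt N}.\tag{7}
$$

*Step 3: Fourier bound.* Let $\delta\in(0,1)$, $0<t\le\delta/\sqrt N$ and $y=\min(1,tN)$. At most $2C_0Nt+2$ multiples of $\pi$ lie within $\delta y$ of the range of $tG$. By (7), the conditional probability that $ta_i$ lies within $\delta y$ of $\pi\mathbb Z$ is at most

$$
(2C_0Nt+2)\left(\frac{2\delta y}{c_0^3Nt}+\frac2{\sqrt N}\right)\le\frac{4\delta(C_0+1)}{c_0^3}+4C_0\delta+\frac4{\sqrt N}.
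$$

Fix $\delta$ small enough that this is at most $\frac12$ for large $N$. Since $\cos(\delta y)\le1-\delta^2y^2/3$, the conditional mean of $|\cos(ta_i)|$ is at most $1-\delta^2y^2/6$.

In (6), bound the inner factors by one and integrate out the outer points in reverse order. For $|t|\le\delta/\sqrt N$, this gives

$$
|\varphi(t)|\le\exp\!\left(-\frac{c_0\delta^2}{24}\,N\min(1,t^2N^2)\right)+\mathbb P(\Omega^c).
$$

The integral of the right side over this range is $O(N^{-3/2})$. Esseen's inequality [17] states that, for a universal constant $C'$,

$$
\sup_b\mathbb P(|S-b|\le E)\le C'E\int_{|t|\le1/E}|\varphi(t)|\,dt .
$$

This proves the claim for $E\ge\sqrt N/\delta$. The remaining range follows by monotonicity in $E$. ∎

### D. Proof of Theorem 2

Let $U(E)$ count the pixels of the initial set $\mathcal Q$ with $|S_k-z\sigma_k|\le E$. We first show that if, for some $\Gamma\ge1$,

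$$
\mathbb E\,U(E)\le\Gamma nE N^{-3/2}\qquad\text{for all }E\ge\sqrt N,\tag{8}
$$

then Algorithm 1 has expected cost $\tilde O(n\sqrt\Gamma)$.

There are $O(\log N)$ rounds, and at most $n$. With probability at least $1-n^{-2}$, all estimates meet their tolerances, and then every classification is correct. The failure event contributes negligibly to the expected time, because every run costs at most $\tilde O(n\sqrt N)$.

The first round costs $\tilde O(n)$. If all estimates meet their tolerances, a later round with tolerance $E$ receives at most $U(4E)$ pixels. By Theorem 1(b), (8) and Jensen's inequality, its expected cost is

$$
\tilde O\Big(n+(\Gamma nEN^{-3/2})^{1/3}(nN/E)^{2/3}\Big)=\tilde O\Big(n+n\,\Gamma^{1/3}(\sqrt N/E)^{1/3}\Big)=\tilde O(n\Gamma^{1/3}).
$$

At most $U(4\sqrt N)$ pixels reach the last step, and $\mathbb E\,U(4\sqrt N)\le4\Gamma n/N$. By Theorem 1(a) and Jensen's inequality, that step has expected cost $\tilde O(n\sqrt\Gamma)$.

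(a) Write $F_i=c\,\mu_X\otimes\mu_Y+(1-c)F_i'$, and let independent coins select the components. Fix $k$. At least $\kappa^dN$ pixels lie within distance $\kappa r$ of $k$. Except with probability $e^{-c\kappa^dN/8}$, at least $c\kappa^dN/2$ of them use the first component.

Condition on all the coins and on the values of all other pixels. The pixels that remain random exceed both thresholds, so the weights and $\sigma_k$ are now deterministic. Each of these pixels has weight at least $\kappa$. Proposition 2, with $c_0=c\kappa^d/2$ and $C_0=3^d$, gives

$$
\mathbb P(|S_k-z\sigma_k|\le E)\le CEN^{-3/2}+e^{-c\kappa^dN/8}.
$$

Summing over $k$ proves (8) with $\Gamma=O(1)$.

(b) Pixels with $W_k=0$ are not in the region. Treat the $n_\rho$ pixels with $0<W_k<\rho N$ by Theorem 1(a), and run Algorithm 1 on the rest. For each of the latter, the probability over $z$ that $|S_k-z\sigma_k|\le E$ is at most $2E/(\eta\sigma_k)$. By (2), condition (8) holds with $\Gamma=O(\eta^{-1}\rho^{-2})$. ∎

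### E. A Gadget for the Lower Bounds

Designate some pixels as *left* and others as *right*, each with a positive integer label $x_i$. For switches $\alpha,\alpha'\in\{0,1\}$, assign the intensities

$$
\text{left: }(t_X+2,\ t_Y+4x_i+2\alpha),\qquad \text{right: }(t_X+1,\ t_Y+4x_j+3-2\alpha').
$$

All other pixels have values that do not depend on the switches. The weights then do not depend on the switches either.

For $i$ left and $j$ right, $s_{ij}=\operatorname{sign}(x_i-x_j)$ if the labels differ, and $s_{ij}=2\alpha\alpha'-1$ if they agree. Every other $s_{ij}$ depends on at most one switch. Writing $S_k^{\alpha\alpha'}$ for the four resulting maps, we obtain

$$
\Delta_k:=\frac{S_k^{11}-S_k^{10}-S_k^{01}+S_k^{00}}4=\sum_{\substack{i\text{ left},\ j\text{ right}\\ x_i=x_j}}w_i(k)w_j(k).\tag{9}
$$

### F. Proof of Theorem 3

Let $A_a$ and $B_b$, for $1\le a,b\le m$, be the supports of the rows of the first matrix and of the columns of the second. We must decide which pairs intersect.

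Take $r=4m$ and $\mathbb I=\{0,\dots,5m\}^2$, so that $n\asymp N\asymp m^2$. Store the elements of $A_a$ as labels of left pixels in $\{r+a\}\times\{1,\dots,m\}$. Store those of $B_b$ as labels of right pixels in $\{1,\dots,m\}\times\{r+b\}$.

For $k\in\{0,\dots,m+1\}^2$, a pixel of $A_a$ is at distance $r+a-k_1$ from $k$, and a pixel of $B_b$ is at distance $r+b-k_2$. By (9),

$$
\Delta_k=\sum_{a,b}f(k_1-a)\,f(k_2-b)\,|A_a\cap B_b|,
$$

where $f(x)=\mathbf 1\{x\ge0\}$ for the box kernel and $f(x)=x_+/r$ for the tent. For the box, a backward difference in each coordinate recovers $|A_a\cap B_b|$. For the tent, a central second difference in each coordinate recovers $|A_a\cap B_b|/r^2$.

(a) Replace each pixel independently, with probability $c$, by a draw from $\mu_X\otimes\mu_Y$. Use the same replacements in all four images. Each image then has a law satisfying (N). A replaced pixel no longer depends on the switches, so it drops out of (9).

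The differences now count the common elements whose two pixels both survive. Disjoint sets always give zero, while intersecting sets give a positive count with probability at least $(1-c)^2$. After $O(\log m)$ independent repetitions, all intersections have been found with high probability. Each repetition has expected cost $\tilde O(m^{2+2\gamma})$.

(b) Put $E=N^{1-\gamma}$ and $\nu=\lceil3\sqrt E\rceil$, and store each element $\nu$ times. Each set may now have $\lfloor m/\nu\rfloor\asymp m^\gamma$ elements. The mixed difference of $\Delta_k$ equals $\nu^2|A_a\cap B_b|$. It is computed with error at most $4E<\nu^2/2$, so rounding recovers the count. Splitting the inner index of the product into $O(m^{1-\gamma})$ groups gives total time $\tilde O(m^{3-\gamma})$. ∎

### G. Proof of Theorem 4

*(ii) implies (i).* For a guide with $O(\log N)$-bit values, each atom in Proposition 1 is a scalar multiple of an integer vector with $O(\log N)$-bit entries. The same then holds for $u_a$ and $v_a$. Splitting entries by sign and binary digit reduces a tile to $\tilde O(1)$ instances with $0/1$ vectors.

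For one such instance, form a tripartite graph whose vertices are the vectors $u_a$, the vectors $v_b$ and the coordinates in use. Join each vector to the coordinates in its support, and join $u_a$ to $v_b$ when their inner product is needed. That inner product is the number of triangles through this last edge. The graph has $\tilde O(N)$ edges, so the tile costs $\tilde O(N^{1+\gamma})$.

*(i) implies (ii).* Delete isolated vertices and number the others $1,\dots,v$, where $v\le2m$. Let $A_a$ be the set of neighbors of $a$. For each $x\in A_a$, create a left pixel with label $x$ and guide $-(4m+2a)$, and a right pixel with label $x$ and guide $4m+2a$.

For integers $0\le p,q\le2v+1$, a *$(p,q)$-probe* is a further pixel $k$ with

$$
g_k=\frac{q-p}2,\qquad 2h_k=H_{pq}:=4m+\frac{p+q}2 .
$$

Since $|g_k|<4m$, the probe's guide lies between the two groups. The factor $K_s$ therefore equals $(p-2a)_+^2/H_{pq}^2$ for a left pixel of vertex $a$, and $(q-2b)_+^2/H_{pq}^2$ for a right pixel of vertex $b$.

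Take $\mathbb I=\{0,\dots,r-1\}^d$. Put the probes where all coordinates are below $r/4$. Put the left and right pixels where $i_1\ge r/2$ and all other coordinates are below $r/4$. Then $\|i-k\|=i_1-k_1$, and the tent factor is $(r+k_1-i_1)/r$. The second difference in $k_1$ of a product of two such factors is $2/r^2$. By (9), three $(p,q)$-probes at consecutive values of $k_1$ thus determine

$$
\Phi(p,q)=\sum_{a,b}(p-2a)_+^2\,(q-2b)_+^2\,|A_a\cap A_b| .
$$

The third backward difference of $x\mapsto x_+^2$ on the integers equals $1$ at $x=1,2$ and vanishes elsewhere. Applying it to $\Phi$ in both variables, at $(2a+1,2b+1)$, gives $|A_a\cap A_b|$. For an edge $ab$, this is the number of triangles through it.

Each edge uses 16 values of $\Phi$, and hence 48 probes. All pixels therefore fit in an image with $n=N=\Theta(m)$. Unused pixels receive $g_k=0$ and $h_k=\infty$. Dividing $g$ and $h$ by a common power of two of order $m$ puts the guide in $[-1,1]$, with $O(\log N)$ bits, and leaves the weights unchanged. Four calls to the algorithm in (i) now give all triangle counts. ∎
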